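# Contrastive Learning Is Spectral Clustering up to the Inverse Temperature: Sharp Equivalence and Cheeger Inequalities for InfoNCE

Claude

*Autonomous unpublished manuscript*

## Abstract

The InfoNCE loss is known to equal a Laplacian quadratic form plus a repulsion term. The repulsion term is not a spectral quantity, so this identity alone does not relate the loss to eigenvectors or to cuts. We prove such a relation for every symmetric similarity graph. At inverse temperature $\beta$ and with at least $e^\beta$ negatives, the excess InfoNCE loss is equivalent, up to a factor $O(\beta)$, to a spectral clustering objective that is minimized by eigenvectors. Explicit maps transfer solutions in both directions. The factor $\beta$ is optimal, and we find the optimal order of the comparison for every number of negatives. We also prove a sharp Cheeger inequality that rounds any embedding to a partition of the graph. Its square-root loss disappears when the Gaussian kernel is replaced by the Laplacian kernel.

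## 1 Introduction

Contrastive methods learn representations without labels by drawing two views of an object together and pushing unrelated objects apart. The usual objective is the InfoNCE loss (van den Oord et al., 2018), applied to normalized embeddings as in SimCLR (Chen et al., 2020). The views define a similarity graph, and a basic question is which problem on this graph the loss solves.

HaoChen et al. (2021) showed that a different objective, the spectral contrastive loss, recovers eigenvectors of the graph. Tan et al. (2024) treated InfoNCE itself. Their main theorem rewrites the full-batch loss as $\operatorname{tr}(Z^\top LZ)+\log R(Z)$, where $L$ is the graph Laplacian and $R$ is a product of softmax normalizers. The identity is exact, but their definition of spectral clustering admits an arbitrary regularizer. It therefore leaves open whether a small loss forces small eigenvalues or yields a good partition. Results that do obtain eigenvectors from InfoNCE, such as those of Johnson et al. (2023), need the learned kernel to reproduce the graph exactly.

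We prove an equivalence with a problem that is solved by eigenvectors. We assume no spectral gap, latent classes or realizability, and we allow finite batches. Let $\Delta^*$ be the least InfoNCE loss on the graph, measured from its universal lower bound. Let $S^*$ be the optimum of row-normalized spectral clustering at resolution about $e^\beta/\beta$. With $M\ge2$ negatives,
$$
c\,\frac{M}{M+e^\beta}\,S^*\ \le\ \Delta^*\ \le\ C\min\{\beta,\log M\}\,S^*,
$$
and each side is attained up to a constant for all $\beta\ge1$ and $M$. Throughout, $c$ and $C$ denote positive universal constants.

The main difficulty is that the two objectives can differ by a factor exponential in $\beta$ on the same embedding. We instead evaluate the spectral objective on the Gaussian kernel features of the embedding at twice the temperature. The key estimate shows that a sampled softmax controls the second moment of this kernel outside a small set of objects.

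The same estimate lets us round embeddings to partitions. It also covers the Kernel-InfoNCE loss of Tan et al., and it shows that the choice of kernel determines the exponent in the Cheeger inequality.

Our contributions are as follows.

- We prove a two-sided equivalence between SimCLR and spectral clustering that holds for every embedding and every number $M\ge2$ of negatives. We also quantify the effect of the embedding dimension.
- We show that the comparison is optimal. No monotone function of the spectrum approximates the optimal excess loss within a factor $o(\beta)$.
- We prove a Cheeger inequality for Kernel-InfoNCE. It is sharp for the Gaussian kernel and nearly linear for the Laplacian kernel.

## 2 Background

As in Tan et al. (2024), there are $n$ objects, and the similarity graph is a symmetric matrix $\pi\in\mathbb R_+^{n\times n}$ whose rows sum to one. Its Laplacian $L=I-\pi$ has eigenvalues $0=\lambda_1\le\dots\le\lambda_n$. We assume that $\beta=1/\tau\ge1$ and $n\ge e^\beta$.

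An *embedding* is a matrix $Z$ with unit rows $z_1,\dots,z_n$, and $G=ZZ^\top$ is its Gram matrix. The dimension is unrestricted except in Section 3.3. The letters $x,y$ denote independent uniform objects, and $x^+$ is drawn from row $x$ of $\pi$.

### 2.1 Contrastive learning: SimCLR

The InfoNCE loss with negatives $y_1,\dots,y_M$ is
$$
\mathcal L(Z)=\mathbb E\log\Big(1+\sum_{j=1}^M e^{\beta(G_{xy_j}-G_{xx^+})}\Big).
$$
The negatives are independent of $(x,x^+)$. They are either $M\ge2$ independent uniform objects or, as in SimCLR, the members of $M/2\ge2$ independent positive pairs. The *excess loss* is
$$
\Delta(Z)=\mathcal L(Z)-\log(1+Me^{-\beta}),\qquad \Delta^*=\min_Z\Delta(Z).
$$
The subtracted constant is the loss when positives coincide and negatives are orthogonal to the anchor. Lemma A.1 shows that $\Delta\ge0$. The batch size enters our results through
$$
w=\frac{M}{M+e^\beta},\qquad b=\log\frac{1+M}{1+Me^{-\beta}}\asymp\min\{\beta,\log M\}.
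$$
We also allow $M=\infty$. In that case $w=1$, $b=\beta$ and
$$
\Delta(Z)=\beta\,\mathbb E(1-G_{xx^+})+\mathbb E_x\log\mathbb E_ye^{\beta G_{xy}}.
$$

### 2.2 Spectral clustering

For an embedding $Z$, put
$$
\varepsilon=\tfrac1n\operatorname{tr}(Z^\top LZ)=\mathbb E(1-G_{xx^+}),\qquad m=\mathbb Ez_x,\qquad V=\|\tfrac1nZ^\top Z\|_F^2=\mathbb EG_{xy}^2 .
$$
The number $1/V$ is the effective rank of $Z$.

**Definition 2.1 (Spectral clustering).** With $\kappa=(e^\beta-1-\beta)/\beta$, let
$$
S(Z)=\varepsilon+\|m\|^2+\kappa V,\qquad S^*=\min_ZS(Z).
$$

Apart from the centering term $\|m\|^2$, this is an affine function of the loss of HaoChen et al. (2021) on features of squared norm $2\kappa$. Two standard lemmas justify the name. Write $\bar L=L+\frac1n\mathbf 1\mathbf 1^\top$, and let $A_+$ be the positive semidefinite part of a symmetric matrix $A$.

**Lemma 2.2.** *The optimal Gram matrix for $S$ is unique and equals $\frac n{2\kappa}(\theta I-\bar L-U)_+$ for a scalar $\theta$ and a traceless diagonal matrix $U$. If $\pi$ is vertex-transitive, one can take $U=0$.*

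The optimal embedding thus consists of the eigenvectors of $\bar L+U$ with eigenvalue $\lambda<\theta$, weighted in proportion to $\sqrt{\theta-\lambda}$. The matrix $U$ enforces the row normalization. Such a diagonal correction already appears in the spectral partitioning method of Donath and Hoffman (1973). Embeddings of small cost are also tied to the eigenvectors of $L$ itself.

**Lemma 2.3.** *Let $\lambda>0$, and let $k(\lambda)$ be the number of eigenvalues of $L$ that are at most $\lambda$. The span of their eigenvectors contains all but a fraction $S(Z)/\lambda$ of $\|Z\|_F^2$. Moreover,*
$$
S(Z)\ge\min\Big\{\frac\lambda2,\ \frac{\kappa}{4k(\lambda)}\Big\}.
$$

### 2.3 Kernel features

Let $h(t)=e^t-1-t$, $t_{ij}=\beta G_{ij}$ and $R_i=\mathbb E_yh(t_{iy})$. Call object $i$ *crowded* if $R_i>1$.

**Definition 2.4 (Kernel features).** $\Phi(Z)$ is an embedding with Gram matrix
$$
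F_{ij}=\begin{cases}\dfrac{e^{t_{ij}/2}-1}{e^{\beta/2}-1}&\text{if neither $i$ nor $j$ is crowded},\\[2mm] \mathbf 1\{i=j\}&\text{otherwise.}\end{cases}
$$

The matrix $F$ has unit diagonal, and it is positive semidefinite by the Schur product theorem. On uncrowded objects it is the Gaussian kernel at temperature $2\tau$, with the constant feature removed and the diagonal rescaled. Computing it does not require $\pi$.

We also write $Z^{\otimes2}$ for the embedding with rows $z_i\otimes z_i$.

## 3 Contrastive Learning: SimCLR

### 3.1 Main Theorem

**Theorem 3.1.** *For every similarity graph, every $2\le M\le\infty$ and every embedding $Z$:*

1. *$\Delta(Z)\le\beta S(Z)$ and $\Delta(Z^{\otimes2})\le24\,b\,S(Z)$.*
2. *$S(\Phi(Z))\le1600\,\Delta(Z)/w$.*

*In particular,*
$$
\frac w{1600}\,S^*\ \le\ \Delta^*\ \le\ \min\{\beta,24b\}\,S^*.
$$

*Proof.* See Appendix A.3.

**Corollary 3.2.** *Let $M\ge e^\beta$.*

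1. *The eigenvector embedding of Lemma 2.2 has excess loss at most $3200\beta\Delta^*$.*
2. *If $\Delta(Z)\le\Delta^*+\eta$, then $S(\Phi(Z))\le3200(\beta S^*+\eta)$.*
3. *If $n\ge e^{2\beta}+1$, every minimizer $Z$ of the full-batch program of Tan et al. (2024) satisfies $S(\Phi(Z))\le C\beta S^*$.*

*Proof.* See Appendix A.3.

**Discussions.** Part 2 of the theorem does not require $Z$ to be optimal, so it applies to the output of any network. Put $s=1600\Delta(Z)/w$. The kernel features then have effective rank at least $\kappa/s$. By Lemma 2.3 they concentrate on Laplacian eigenvectors with eigenvalue $O(s)$, and the graph has at least $\kappa/(4s)$ eigenvalues in $[0,3s]$. The temperature therefore sets the resolution of the clustering, which grows exponentially in $\beta$.

These conclusions are informative when $s<1$. Coarser conclusions hold when only $\Delta/\beta$ is small. For $M=\infty$ and fixed $Z$, the ratio $\Delta/\beta$ is nondecreasing in $\beta$ by the power mean inequality. Applying the theorem at $\beta'\in[1,\beta]$ gives spectral cost at most $1600\beta'\Delta/\beta$ at the resolution belonging to $\beta'$. We have not optimized the numerical constants.

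### 3.2 Optimality

**Theorem 3.3.** *Fix $\beta\ge1$ and $2\le M\le\infty$.*

1. *There are vertex-transitive graphs with $S^*$ arbitrarily small and $\Delta^*\ge bS^*/2$.*
2. *There are vertex-transitive graphs with $S^*$ arbitrarily small and $\Delta^*\le720\,wS^*$.*
3. *For $M=\infty$, there are vertex-transitive graphs $\pi,\pi'$ on the same objects with $\lambda_i(\pi')\le\lambda_i(\pi)$ for all $i$ and $\Delta^*(\pi')\ge\frac{\beta}{600}\Delta^*(\pi)$.*

*Proof.* See Appendix A.4.

**Discussions.** Parts 1 and 2 determine both extremes of $\Delta^*/S^*$ up to universal constants. In particular, the loss certifies the spectral objective with a universal constant exactly when $M$ is of order $e^\beta$ or more.

Part 3 shows that the factor $\beta$ does not come from our choice of $S$. Suppose $\Psi$ is nondecreasing in each Laplacian eigenvalue and $\Psi\le\Delta^*\le A\Psi$ on vertex-transitive graphs. Then $\Delta^*(\pi')\le A\Psi(\pi')\le A\Psi(\pi)\le A\Delta^*(\pi)$, so $A\ge\beta/600$.

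### 3.3 Embedding dimension

Let $\Delta_d^*$ be the least excess loss among embeddings in $\mathbb R^d$.

**Theorem 3.4.** *For every $d\ge1$,*
$$
c\,w\,\big(S^*+\min\{1,\beta^2/d\}\big)\ \le\ \Delta^*_d\ \le\ 24\beta S^*+3\beta^2/d .
$$

*Proof.* See Appendix A.5.

**Discussions.** If $M\ge e^\beta$ and $d\ge\beta/S^*$, every $d$-dimensional minimizer satisfies $S(\Phi(Z))\le C\beta S^*$. In contrast, every $d$-dimensional embedding has $S(Z)\ge\kappa/d$. A spectral embedding of the same quality therefore needs dimension at least of order $e^\beta/(\beta^2S^*)$. SimCLR stores such an embedding in exponentially fewer coordinates, and this is why $\Phi$ cannot be dropped from Theorem 3.1.

## 4 Partitions and Other Kernels

### 4.1 Kernel-InfoNCE and modularity

Kernel-InfoNCE replaces the Gaussian kernel by $\exp(-\|z_i-z_j\|^\gamma/\tau')$. We take $\gamma\in[1,2]$ and set $\beta=2^{\gamma/2}/\tau'$, so that the kernel is $\exp(-\beta(1-G_{ij})^{\gamma/2})$. The case $\gamma=2$ is SimCLR, and $\gamma=1$ is the Laplacian kernel.

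The function $1-(1-u)^{\gamma/2}$ has nonnegative Taylor coefficients that sum to one. Applied entrywise to $G$, it gives the Gram matrix of an embedding $Z^{(\gamma)}$. The excess Kernel-InfoNCE loss is therefore $\Delta_\gamma(Z)=\Delta(Z^{(\gamma)})$.

The cost of a partition $\mathcal P$ of the objects is
$$
\psi(\mathcal P)=\Pr(x,x^+\text{ lie in different parts})+(1+\kappa)\sum_{A\in\mathcal P}\Big(\frac{|A|}n\Big)^2,\qquad\psi^*=\min_{\mathcal P}\psi(\mathcal P).
$$
This is the value of $S$ on the one-hot embedding of $\mathcal P$. It also equals one minus the modularity of Reichardt and Bornholdt (2006) at resolution $(e^\beta-1)/\beta$.

### 4.2 Cheeger inequality

**Theorem 4.1.** *We have $\min_Z\Delta_\gamma(Z)\le\beta\psi^*$. Conversely, let $\delta\in(0,1]$ and $\Delta_\gamma(Z)\le w\beta\delta$. A randomized rounding of $Z$, which does not use $\pi$, gives a partition with*
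$$
\mathbb E\,\psi(\mathcal P)\le C\,\delta^{1/\gamma}\Big(\beta^{1/\gamma}+\sqrt{\log(1/\delta)}\Big).
$$

**Theorem 4.2.** *For all $\beta$, $M$, $\gamma$ and $\delta\in(0,1]$, there is a similarity graph with*
$$
\min_Z\Delta_\gamma(Z)\le2\beta\delta\qquad\text{and}\qquad\psi^*\ge c\min\Big\{1,\ \delta^{1/\gamma}\sqrt{\beta+\log(1/\delta)}\Big\}.
$$

*Proofs.* See Appendices A.6 and A.7.

**Discussions.** Let $M\ge e^\beta$ and $\psi^*\le1/2$. Every minimizer satisfies the hypothesis of Theorem 4.1 with $\delta=2\psi^*$. Its rounding has expected cost
$$
O\Big(\sqrt{\psi^*(\beta+\log(1/\psi^*))}\Big)\ \text{ for }\gamma=2,\qquad O\Big(\psi^*\big(\beta+\sqrt{\log(1/\psi^*)}\big)\Big)\ \text{ for }\gamma=1 .
$$
For these $M$, Theorem 4.2 shows that Theorem 4.1 is optimal in both $\beta$ and $\delta$ when $\gamma=2$, whenever its bound is nontrivial. For every $\gamma$, it is optimal as $\delta\to0$. The Gaussian loss can thus be quadratically smaller than the cost of every partition, while the Laplacian loss cannot. Tan et al. observed empirical gains from the Laplacian kernel. Our comparison concerns worst-case partition cost and makes no claim about downstream accuracy.

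## 5 Related Work

The closest results are those of Tan et al. (2024), HaoChen et al. (2021) and Johnson et al. (2023). The last of these proposed extracting eigenfunctions from the learned kernel, and proved that this succeeds when the kernel equals the positive-pair density ratio. Our map $\Phi$ follows their idea, but Theorem 3.1 does not need that equality. Balestriero and LeCun (2022) and Vock et al. (2026) relate InfoNCE optima to multidimensional scaling and distance geometry when the target similarities can be realized. Parulekar et al. (2023) prove cluster preservation for restricted function classes. Liu et al. (2024) interpret modularity maximization as a contrastive method.

Wang and Isola (2020) split the limiting loss into alignment and uniformity. Zhao et al. (2026) bound the uniformity term above by a kernel discrepancy, with a matching lower bound near the uniform law on a fixed sphere. They also show that moment matching does not control the excess over that law. This is consistent with our results, which measure the excess from a dimension-free baseline. To our knowledge, no earlier work gives a multiplicative two-sided comparison of the InfoNCE optimum with a spectral or cut objective on arbitrary similarity graphs.

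Several of our tools come from graph partitioning. Lemma 2.3 is a form of the local-to-global argument of Barak et al. (2011). For $\gamma=2$, Theorem 4.1 parallels the higher-order Cheeger inequalities of Louis et al. (2012) and Lee et al. (2014), with $\beta$ in the role of the logarithm of the number of parts. Hypercubes and Gaussian noise graphs are the customary extremal examples there. Our rounding applies correlated sampling (Broder, 1997; Kleinberg and Tardos, 2002) to shifted Gaussians. The projection in Theorem 3.4 is that of Briët et al. (2010). The tightness of total variation relaxations for two-way cuts is known from Hein and Bühler (2010).

## 6 Conclusion

With at least $e^\beta$ negatives, SimCLR and spectral clustering approximate each other within a factor of order $\beta$ on every symmetric similarity graph, and this order cannot be improved. The loss also satisfies a sharp Cheeger inequality, whose exponent is set by the kernel. Our results concern loss values and do not address whether training reaches them. We also leave open the optimal dependence on $\beta$ in Theorem 4.1 for $\gamma<2$.

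## A Appendix for Proofs

We work with finite $M$ unless stated otherwise. For each fixed embedding, $\Delta$ converges to its value at $M=\infty$ by bounded convergence, so the inequalities pass to the limit.

Since $\beta\ge1$ and $M\ge2$,
$$
\tfrac12\le\frac{e^\beta}{4\beta}\le\kappa,\qquad1+\kappa\le e^\beta\le n,\qquad b\ge\tfrac12,\qquad\tfrac13\min\{\beta,\log M\}\le b\le\min\{\beta,\log(1+M)\}.\tag{1}
$$
The bounds on $b$ follow from $e^{-b}=\frac1{1+M}+\frac M{1+M}e^{-\beta}$. This is at most $\frac13+\frac2{3e}<e^{-1/2}$, at most $2\max\{1/M,e^{-\beta}\}$, and at least $\max\{1/(1+M),e^{-\beta}\}$.

Put $\nu=Me^{-\beta}$ and
$$
g(s)=\log\frac{1+\nu e^s}{1+\nu}=\log\big(1+w(e^s-1)\big),\qquad a=\beta(1-G_{xx^+})\ge0,\qquad N=\frac1M\sum_je^{t_{xy_j}}.
$$
Then
$$
\Delta=\mathbb E\,g(a+\log N).\tag{2}
$$
The function $g$ is convex, increasing and 1-Lipschitz. It satisfies $ws\le g(s)\le w(e^s-1)$ and $g(\beta)=b$.

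Write $\bar t=\mathbb Et_{xy}=\beta\|m\|^2\ge0$, so that $\mathbb EN\ge e^{\bar t}\ge1$. The Lipschitz property and Jensen's inequality give
$$
\Delta\le\beta\varepsilon+\log\big(1+w(\mathbb EN-1)\big)\le\beta\varepsilon+\log\mathbb Ee^{t_{xy}}.\tag{3}
$$

### A.1 Proofs of Lemmas 2.2 and 2.3

With $X=G/n$, we have $S=\langle\bar L,X\rangle+\kappa\|X\|_F^2$, subject to $X\succeq0$ and $X_{ii}=1/n$. The objective is strictly convex and $I/n$ is strictly feasible. Hence there is a diagonal multiplier $\theta I-U$ such that the unique optimum minimizes $\langle\bar L+U-\theta I,X\rangle+\kappa\|X\|_F^2$ over all $X\succeq0$. Completing the square gives $X=(\theta I-\bar L-U)_+/(2\kappa)$.

If $\pi$ is vertex-transitive, choose $\theta$ so that $(\theta I-\bar L)_+/(2\kappa)$ has trace one. Its diagonal is constant, so it is feasible. It also minimizes the Lagrangian with $U=0$, so it is optimal. This proves Lemma 2.2.

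Let $p_i\ge0$ be the diagonal entries of $X$ in an orthonormal eigenbasis of $L$. Then $\sum p_i=1$, $\sum\lambda_ip_i=\varepsilon$ and $\sum p_i^2\le V$. It follows that $\sum_{\lambda_i>\lambda}p_i\le\varepsilon/\lambda$. If this sum is at least $1/2$, then $\varepsilon\ge\lambda/2$. Otherwise Cauchy–Schwarz gives $V\ge1/(4k(\lambda))$. This proves Lemma 2.3. ∎

### A.2 The key estimate

**Lemma A.1.** *With $D=\Delta/w$, every embedding satisfies*
$$
\beta\varepsilon+\bar t\le D,\qquad\rho:=\mathbb E\min\{1,R_x\}\le265\,D .
$$

*Proof.* Write $\operatorname{lc}=\log\cosh$, which is nonnegative, even, convex and 1-Lipschitz.

**Step 1: two negatives control moderate similarities.** By (2) and $g(s)\ge ws$, we have $D\ge\beta\varepsilon+\mathbb E\log N$.

The negatives form at least two independent blocks, all of size one or all of size two. The quantity $N$ is the average of $(e^{t_{xy_j}}+e^{t_{xy_k}})/2$ over the pairs $j,k$ in different blocks. Let $x',y'$ be further independent uniform objects. Concavity of the logarithm gives
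$$
\mathbb E\log N\ge\mathbb E\log\frac{e^{t_{xy}}+e^{t_{xy'}}}2=\bar t+J,\qquad J:=\mathbb E\operatorname{lc}\Big(\frac{t_{xy}-t_{xy'}}2\Big).
$$
Thus $D\ge\beta\varepsilon+\bar t+J$, which proves the first claim.

The variable $(t_{xy}-t_{x'y'})/4$ is the average of $(t_{xy}-t_{xy'})/2$ and $(t_{xy'}-t_{x'y'})/2$. These two have the same law because $t$ is symmetric. Convexity gives $\mathbb E\operatorname{lc}((t_{xy}-t_{x'y'})/4)\le J$. Jensen's inequality in $(x',y')$ then gives $\mathbb E\operatorname{lc}((t_{xy}-\bar t)/4)\le J$. By the Lipschitz property,
$$
A:=\mathbb E\operatorname{lc}(t_{xy}/4)\le J+\bar t/4\le D.\tag{4}
$$

**Step 2: the whole batch controls large similarities.** Let $t_0=\log16$ and define
$$
\bar s=\frac1M\sum_j\min\{t_{xy_j},t_0\},\qquad\xi_j=\Big(\frac{e^{t_{xy_j}}}{16}-1\Big)_+,\qquad\bar\xi=\frac1M\sum_j\xi_j,\qquad q_x=\mathbb E[\xi_1\mid x].
$$
By convexity, $N\ge e^{\bar s}+16\bar\xi$. Since $e^{\bar s}\le16$ and $16\nu/(1+16\nu)\ge w$,
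$$
1+\nu N\ge(1+\nu e^{\bar s})(1+w\bar\xi).
$$
The bound $\operatorname{lc}(s)\ge s-\log2$ gives $(t-t_0)_+\le4\operatorname{lc}(t/4)$. Hence $\mathbb E\bar s\ge\bar t-4A\ge-4D$. Using $a\ge0$ in (2), we obtain
$$
wD\ge\mathbb Eg(\bar s)+\mathbb E\log(1+w\bar\xi)\ge-4wD+\mathbb E\log(1+w\bar\xi).
$$

Condition on $x$ with $q_x>0$, and let $Y=w\bar\xi$. The blocks have size at most two, $\xi_j\le e^\beta/16$, and $we^\beta\le M$. Therefore
$$
\operatorname{Var}Y\le2w^2\,\mathbb E\xi_1^2/M\le wq_x.
$$
By Cauchy–Schwarz,
$$
\mathbb E\log(1+Y)\ge\mathbb E\frac Y{1+Y}\ge\frac{(\mathbb EY)^2}{\mathbb EY+\mathbb EY^2}\ge\frac{wq_x}{2+wq_x}\ge\frac{wq_x}{2+q_x}.
$$
The resulting bound is trivial when $q_x=0$. Averaging over $x$ yields
$$
\mathbb E\frac{q_x}{2+q_x}\le5D.\tag{5}
$$

**Step 3: combining the two ranges.** We claim that, for all real $t$,
$$
h(t)\le100\operatorname{lc}(t/4)+(e^t-16)_+ .
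$$
Both $h(t)$ and $\operatorname{lc}(t/4)$ vanish at zero, and their derivatives have the sign of $t$. The ratio of the derivatives is $4(e^{t/2}+1)^2$, which is at most $100$ for $t\le t_0$. This proves the claim for $t\le t_0$. For $t>t_0$, we have $h(t)-(e^t-16)=15-t\le h(t_0)\le100\operatorname{lc}(t/4)$.

It follows that $R_x\le100\,\mathbb E_y\operatorname{lc}(t_{xy}/4)+16q_x$. Since $\min\{1,16q\}\le33q/(2+q)$ for $q\ge0$, inequalities (4) and (5) give $\rho\le100D+165D$. ∎

Below we write $\rho=\rho_0+\rho_1$, where $\rho_0=\mathbb E[R_x;\,x\text{ uncrowded}]$ and $\rho_1=\Pr(x\text{ crowded})$.

### A.3 Proofs of Theorem 3.1 and Corollary 3.2

**Part 1.** For $|u|\le1$, the power series of $h$ gives
$$
e^{\beta u}-1\le\beta u+\beta\kappa u^2.\tag{6}
$$
Together with (3), this yields $\Delta(Z)\le\beta(\varepsilon+\|m\|^2+\kappa V)=\beta S(Z)$.

Next let $a$ and $N$ refer to $Z^{\otimes2}$, whose Gram entries $G_{ij}^2$ lie in $[0,1]$. Then $N\ge1$, so $g(\log N)\le\log N$ and $g(\beta+\log N)\le b+\log N$. By convexity in $a\in[0,\beta]$, we get $g(a+\log N)\le ab/\beta+\log N$. Since $1-u^2\le2(1-u)$,
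$$
\Delta(Z^{\otimes2})\le2b\,\varepsilon(Z)+\mathbb E\log N .
$$
The inequalities $\log N\le\beta\sum_jG_{xy_j}^2$ and $\log N\le N-1$ give
$$
\mathbb E\log N\le\min\{\beta M,e^\beta\}\,V(Z).
$$
If $M\ge e^{\beta/2}$, then (1) gives $e^\beta\le4\beta\kappa\le24b\kappa$. Otherwise, $\beta M\le4\beta^2e^{-\beta/2}\kappa\le9\kappa\le18b\kappa$. In both cases $\Delta(Z^{\otimes2})\le24bS(Z)$.

**Part 2.** Let $E=e^{\beta/2}-1$ and $F^0_{ij}=(e^{t_{ij}/2}-1)/E\in[-1,1]$. We use the identity
$$
h(t)=(e^{t/2}-1)^2+2h(t/2).\tag{7}
$$
Note that $2E\ge\beta\ge1$. Also $h(s)\le(e^s-1)^2/2$ for $s\ge0$, so (7) gives $\kappa\le h(\beta)\le2E^2$. We bound the three terms of $S(\Phi(Z))$ in turn.

If neither $x$ nor $x^+$ is crowded, then $1-F_{xx^+}=(1-e^{-a/2})/(1-e^{-\beta/2})\le2a$. Otherwise $1-F_{xx^+}\le1$. Both objects are uniform, so
$$
\mathbb E(1-F_{xx^+})\le2\beta\varepsilon+2\rho_1.
$$

By (7), $e^{t/2}-1=t/2+h(t/2)\le(t+h(t))/2$. Thus
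$$
\mathbb E[F^0_{xy};\,x\text{ uncrowded}]\le\frac{\bar t+\beta\rho_1+\rho_0}{2E}\le\bar t+\rho_0+\rho_1 .
$$
Removing the crowded $y$ adds at most $\rho_1$, and the crowded diagonal entries add $\rho_1/n$. Hence
$$
\mathbb EF_{xy}\le\bar t+\rho_0+3\rho_1.
$$

Finally, (7) gives $(F^0_{xy})^2\le h(t_{xy})/E^2$, so
$$
\kappa\,\mathbb EF_{xy}^2\le\kappa\rho_0/E^2+\kappa\rho_1/n\le2\rho_0+\rho_1 .
$$
Adding the three bounds and applying Lemma A.1,
$$
S(\Phi(Z))\le2\beta\varepsilon+\bar t+6\rho\le1592\,D.\qquad∎
$$

**Proof of Corollary 3.2.** Parts 1 and 2 follow from the theorem because $w\ge1/2$.

For Part 3, take $M=\infty$ and let $N_x=\mathbb E_ye^{t_{xy}}$. The program of Tan et al. omits the anchor from the softmax denominator. After division by $n$, and up to an additive constant, its objective is
$$
\Delta(Z)+\mathbb E\log(1-p_x),\qquad p_x=\frac{e^\beta}{nN_x}.
$$
The assumption on $n$ gives $nN_x\ge e^\beta+(n-1)e^{-\beta}\ge2e^\beta$, so $p_x\le1/2$.

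Let $f_x=1/N_x$. As in Willerton's (2015) comparison of spread with magnitude, positive semidefiniteness of $(e^{t_{ij}}-1)$ and the inequality $2f_xf_y\le f_x^2+f_y^2$ give
$$
(\mathbb Ef_x)^2\le\mathbb E[f_xf_ye^{t_{xy}}]\le\mathbb E[f_x^2N_x]=\mathbb Ef_x.
$$
Thus $\mathbb Ef_x\le1$. Since $S^*\ge\kappa/n$, we obtain
$$
0\le-\mathbb E\log(1-p_x)\le2\,\mathbb Ep_x\le2e^\beta/n\le8\beta S^*.
$$
Every minimizer therefore has $\Delta(Z)\le\Delta^*+8\beta S^*\le9\beta S^*$, and Theorem 3.1 applies. ∎

### A.4 Proof of Theorem 3.3

**Part 1.** Let $\pi=(1-p)I+\frac pn\mathbf 1\mathbf 1^\top$ with $0<p\le1$. For any embedding, $\mathbb E\log N\ge\bar t\ge0$.

With probability $1-p$ we set $x^+=x$, and the conditional value of (2) is at least $w\,\mathbb E\log N\ge0$. With probability $p$ we draw $x^+$ independently. The conditional value is then at least $g(\beta-\bar t+\mathbb E\log N)\ge b$ by Jensen's inequality. Hence $\Delta^*\ge pb$.

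The embedding $Z=I$ gives $S^*\le p+(1+\kappa)/n\le2p$ for large $n$.

**Part 2.** Let $0<p\le1/2$, $r=\lceil\beta\rceil$ and $K=\lceil e^{\beta/2}/p\rceil$. The objects are $K$ copies of $\{\pm1\}^r$, so $n=K2^r\ge e^\beta$. A step of $\pi$ flips a uniformly chosen coordinate with probability $p$ and otherwise stays put.

Embed the point $\sigma$ of copy $i$ as $e_i\otimes\sigma/\sqrt r$. Then $a\le2$, and $a=0$ with probability $1-p$. For every $x$,
$$
\mathbb E[e^a\mid x]\le1+7p,\qquad\mathbb E[N\mid x]\le1+\frac{\cosh^r(\beta/r)}K\le1+\frac{e^{\beta/2}}K\le1+p.
$$
Since $a$ and $N$ are independent given $x$,
$$
\Delta^*\le w(\mathbb E[e^aN]-1)\le12wp.
$$

The Laplacian has eigenvalues $2pj/r$ with multiplicities $K\binom rj$. The entropy bound for binomial sums gives $\sum_{j\le r/20}\binom rj\le e^{r/5}$. Therefore
$$
k(p/10)\le Ke^{r/5}\le3e^{0.7\beta}/p.
$$
By Lemma 2.3 and (1),
$$
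S^*\ge\min\Big\{\frac p{20},\ \frac{pe^{0.3\beta}}{48\beta}\Big\}\ge\frac p{60}.
$$
Thus $\Delta^*\le720wS^*$. Theorem 3.1 shows that $S^*\to0$ as $p\to0$.

**Part 3.** Let $\pi$ be the graph of Part 2 with $p=1/2$, so that $\Delta^*(\pi)\le6$. If $\beta<26$, take $\pi'=\pi$.

Otherwise, split each cube into blocks according to its first $r'=\lceil r/(5\log2)\rceil$ coordinates. The number of blocks $K'=K2^{r'}$ satisfies $Ke^{r/5}\le K'\le10e^{0.7\beta}$. Let $\pi'$ move to a uniform point of the current block with probability $1/20$, and otherwise stay put.

The Laplacian of $\pi'$ has $K'$ zero eigenvalues, and its other eigenvalues equal $1/20$. The Laplacian of $\pi$ has at most $K'$ eigenvalues in $[0,1/20]$. Hence $\lambda_i(\pi')\le\lambda_i(\pi)$ for all $i$.

Given an embedding, let $m_x$ be its mean over the block of $x$, and put $u=\mathbb E\|m_x\|^2$. On $\pi'$ we have $\varepsilon=(1-u)/20$. Jensen's inequality within the block gives $\mathbb E_ye^{t_{xy}}\ge e^{\beta\langle z_x,m_x\rangle}/K'$. Also $\mathbb E_x\log\mathbb E_ye^{t_{xy}}\ge\bar t\ge0$. Therefore
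$$
\Delta\ge\frac{\beta(1-u)}{20}+(\beta u-0.7\beta-\log10)_+ .
$$
The first term is at least $\beta/100$ if $u\le0.8$. The second is at least $\beta/100$ if $u>0.8$. So $\Delta^*(\pi')\ge\beta/100\ge\frac\beta{600}\Delta^*(\pi)$. ∎

### A.5 Proof of Theorem 3.4

**Lower bound.** We have $h(t)\ge t^2/2+t^3/6$ for all $t$, and the matrix $(G_{ij}^3)$ is positive semidefinite. Summing over pairs of uncrowded objects gives
$$
\rho_0\ge\frac{\beta^2}2\,\big\|\mathbb E[z_xz_x^\top;\,x\text{ uncrowded}]\big\|_F^2\ge\frac{\beta^2(1-\rho_1)^2}{2d}.
$$
Hence $\rho\ge\min\{1/2,\beta^2/(8d)\}$. Combine Lemma A.1 with $\Delta_d^*\ge wS^*/1600$.

**Upper bound.** For $d\le2$, a constant embedding has $\Delta=b\le3\beta^2/d$. Assume $d\ge3$ and put $k=\lfloor d/3\rfloor\ge d/5$. Let $Z$ minimize $S$, and let $A_1,\dots,A_k$ be independent standard Gaussian matrices with three rows. Define the unit vectors
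$$
z_i'=k^{-1/2}\big(A_lz_i/\|A_lz_i\|\big)_{l\le k}\in\mathbb R^{3k}.
$$
Each $G'_{ij}$ is an average of $k$ independent variables in $[-1,1]$ with mean $f(G_{ij})$. Here $f(u)=\mathbb E\langle\xi/\|\xi\|,\xi'/\|\xi'\|\rangle$ for $u$-correlated standard Gaussians $\xi,\xi'$ in $\mathbb R^3$.

The map $\xi\mapsto\xi/\|\xi\|$ is odd and has unit norm. Its Hermite expansion gives $f(u)=\sum_{j\text{ odd}}c_ju^j$ with $c_j\ge0$ and $\sum c_j=1$. Consequently $|f(u)|\le|u|$ and $\mathbb Ef(G_{xy})\le\|m\|^2+V$.

The vectors $P=(\xi+\xi')/2$ and $Q=(\xi-\xi')/2$ are independent, and
$$
\Big\|\frac\xi{\|\xi\|}-\frac{\xi'}{\|\xi'\|}\Big\|\le\frac{2\|\xi-\xi'\|}{\max\{\|\xi\|,\|\xi'\|\}}\le\frac{4\|Q\|}{\|P\|}.
$$
Since $\mathbb E\|\xi\|^{-2}=1$, for $u\ge0$ we get $1-f(u)\le24(1-u)/(1+u)$. For $u<0$ we have $1-f(u)\le2$. So $1-f(u)\le24(1-u)$ on $[-1,1]$.

Hoeffding's lemma gives $\mathbb Ee^{\beta G'_{ij}}\le e^{\beta f(G_{ij})+\beta^2/(2k)}$. By (3), Jensen's inequality and (6),
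$$
\mathbb E\Delta(Z')\le24\beta\varepsilon+\frac{\beta^2}{2k}+\beta(\|m\|^2+V+\kappa V)\le24\beta S^*+\frac{3\beta^2}d .
$$
Some realization of $Z'$ satisfies this bound. ∎

### A.6 Proof of Theorem 4.1

A one-hot embedding has Gram entries in $\{0,1\}$, and these are unchanged by $Z\mapsto Z^{(\gamma)}$. Theorem 3.1 gives the first claim.

For the converse, the partition into singletons costs at most $2$ by (1), so we may assume $\beta\delta<1$. Let $\ell_{ij}=\sqrt{1-G_{ij}}$. Define $t$, $\rho_0$, $\rho_1$ and crowded objects using $Z^{(\gamma)}$, so that $t_{ij}=\beta(1-\ell_{ij}^\gamma)$. Lemma A.1 gives
$$
\mathbb E\,\ell_{xx^+}^\gamma\le\delta,\qquad\rho\le265\beta\delta .
$$

**Step 1: rounding.** Put $\Lambda=\beta^{2/\gamma}+4\beta+4\log(1/\delta)$. Let $B_i$ be the region under the graph of the density of $\mathcal N(2\sqrt\Lambda\,z_i,I)$, which has volume one. Draw a sequence of independent uniform points from $\bigcup_iB_i$, and label object $i$ by the first point that falls in $B_i$. Group the uncrowded objects by label, and make each crowded object a singleton.

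For a standard normal variable $\zeta$, the volume of $B_i\cap B_j$ is $o=\Pr(|\zeta|>\sqrt{2\Lambda}\,\ell_{ij})$. Two labels agree exactly when the first point in $B_i\cup B_j$ lies in the intersection. This has probability $o/(2-o)$. Therefore
$$
\Pr(\text{same label})\le o\le e^{-\Lambda\ell_{ij}^2},\qquad\Pr(\text{different labels})\le2(1-o)\le4\sqrt\Lambda\,\ell_{ij}.
$$

**Step 2: the cut.** By Jensen's inequality, the expected cut term is at most $4\sqrt\Lambda\,\delta^{1/\gamma}+2\rho_1$.

**Step 3: the sizes of the parts.** If $\ell_{ij}\ge1/2$, then $e^{\beta-\Lambda\ell_{ij}^2}\le\delta$. If $\ell_{ij}<1/2$, then $t_{ij}\ge1/2$. Moreover, $\beta\ell_{ij}^\gamma=(\beta^{1/\gamma}\ell_{ij})^\gamma\le1+\Lambda\ell_{ij}^2$, so in this case
$$
e^{\beta-\Lambda\ell_{ij}^2}\le e^{1+t_{ij}}\le31\,h(t_{ij}).
$$
The last inequality holds at $t=1/2$, and $e^{-t}h(t)$ increases for $t>0$.

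Now $\sum_A(|A|/n)^2$ is the probability that $x$ and $y$ share a part. Since $1+\kappa\le e^\beta\le n$, the expected second term of $\psi$ is at most $\delta+31\rho_0+\rho_1$.

Altogether, $\mathbb E\psi\le4\sqrt\Lambda\,\delta^{1/\gamma}+C\beta\delta$. The claim follows from $\beta\delta\le(\beta\delta)^{1/\gamma}$ and $\sqrt\Lambda\le3\beta^{1/\gamma}+2\sqrt{\log(1/\delta)}$. ∎

### A.7 Proof of Theorem 4.2

We use the following theorem of Borell (1985). Let $X,Y$ be standard Gaussian vectors in $\mathbb R^r$ with correlation $\varrho\in[0,1)$. Among measurable sets $A$ of a given Gaussian measure, half-spaces maximize $\Pr(X\in A,\,Y\in A)$.

**Step 1: the graph.** Let $\eta=\delta^{2/\gamma}\le\delta$ and $\varrho=1-\eta$. Take $(X,Y)$ as the positive pair and embed $X$ as $X/\|X\|$. As $r\to\infty$, the inner product of a positive pair tends to $1-\eta$ in probability, and that of an independent pair tends to $0$. The right side of (3), applied to $Z^{(\gamma)}$, therefore tends to $\beta\eta^{\gamma/2}=\beta\delta$. Fix $r$ for which it is below $2\beta\delta$.

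Cut each axis into $Q$ intervals of equal Gaussian measure. The objects are the $n=Q^r$ boxes, and
$$
\pi_{ij}=n\Pr(X\in\text{box }i,\ Y\in\text{box }j).
$$
This matrix is symmetric and stochastic. Embed each box by the direction of one of its nonzero points. As $Q\to\infty$, the box containing any fixed point shrinks to that point. By bounded convergence, for large $Q$ we have $n\ge e^\beta$ and $\min\Delta_\gamma\le2\beta\delta$.

**Step 2: every partition is expensive.** Let $T=\beta+\log(1/\delta)$, and let $\mu$ denote Gaussian measure. Viewing each part as a union of boxes,
$$
\psi(\mathcal P)=\sum_A\mu(A)\Big[\Pr(Y\notin A\mid X\in A)+(1+\kappa)\mu(A)\Big].
$$
It suffices to bound each bracket below by $c\min\{1,\sqrt{\eta T}\}$.

Suppose first that $\mu(A)>e^{-T/4}/10$. Since $\sqrt{\eta T}\le\sqrt{\delta T}\le2\delta^{1/4}\sqrt\beta$,
$$
(1+\kappa)\mu(A)\ge\frac{\delta^{1/4}e^{3\beta/4}}{20\beta}\ge c\sqrt{\eta T}.
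$$

Otherwise, Borell's theorem lets us replace $A$ by a half-space $\{X_1\ge u\}$ of the same measure. This measure is at most $1/10$, so $u>1$. It is at least $e^{-(u+1)^2/2}/\sqrt{2\pi}\ge e^{-2u^2}/10$, so $u^2\ge T/8$.

Write $Y_1=(1-\eta)X_1+\sqrt{\eta(2-\eta)}\,\zeta$, with $\zeta$ an independent standard normal. If $u\le X_1\le u+\sqrt\eta$ and $\zeta<-1$, then $Y_1<u$. Also $\Pr(X_1>u+s\mid X_1\ge u)\le e^{-us}$ for $s\ge0$. Hence
$$
\Pr(Y_1<u\mid X_1\ge u)\ge\Pr(\zeta<-1)\big(1-e^{-u\sqrt\eta}\big)\ge c\min\{1,\sqrt{\eta T}\}.
$$
Since $\sqrt\eta=\delta^{1/\gamma}$, the theorem follows. ∎
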